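# How Many Primary Users Does the Spherical Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the spherical test can be improved at no cost once something is known about the number or the strength of the primary users. We consider $K\ge3$ sensors, $N\ge K$ complex Gaussian samples and unknown noise power. At every sample size and false alarm probability, the test is shown to be admissible against at most $P$ primary users if and only if $P\ge K-1$. It is also inadmissible under any finite bound on the total SNR. A second threshold, $K/2$, appears as $N$ grows with $K$ and the false alarm probability fixed. The ratio of the miss probabilities of the spherical test and John's detector then has a closed-form limit. For false alarm probabilities up to $1/2$ and large $N$, John's detector is better for all channels and SNRs if and only if $P<K/2$. The largest cost-free gain of an invariant detector is of order $N^{-1/2}$ for $P\le K/2$, and of smaller order otherwise.

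## I. Introduction

A cognitive radio must decide whether a band is occupied, often without knowing the channels, the noise power or the number of transmitters. The Spherical Test (ST) detector [1], [2] requires none of these. Wei and Tirkkonen [3] analyzed its performance with multiple primary users. On the basis of simulations and of [4]–[6], they recommended it when the users are numerous and not too weak, and recommended John's detector [7], [8] for a single user. They left open where the dividing line lies.

Complete ignorance of the primary system is rare, since a receiver can usually bound the number of transmitters or their total power. This suggests a question that goes beyond comparing two given detectors. How many primary users, and how strong, must be possible before *no* detector is uniformly better than the ST detector?

For unrestricted alternatives, admissibility is classical. Kiefer and Schwartz [9] exhibited the spherical test as a Bayes rule, and Cohen and Marden [10] described the minimal complete class of invariant sphericity tests. John's detector is locally best invariant [7], [8], [11], [12], which is a statement about vanishing SNR. Rank-restricted alternatives were studied in [6]. Likelihood ratio and score tests are compared to order $N^{-1/2}$ under local alternatives in [13], and high-dimensional power formulae for the two detectors appear in [14], [15]. To our knowledge, none of these works determines when the ST detector is admissible under a bound on the number or the power of the signals.

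In this paper we answer the question for all $N\ge K\ge3$. Admissibility requires that $K-1$ users be allowed and that all of them be allowed to be arbitrarily strong. The proof follows the decision boundary to complex eigenvalues, where the likelihood ratios of all the remaining alternatives become small simultaneously. For fixed $K$, fixed false alarm probability and large $N$, we then determine how large the improvement by an invariant detector can be, and when John's detector provides an improvement. These comparisons are uniform over all channels and SNRs.

Section II sets up the problem and Section III states the results. Section IV evaluates the resulting formula in examples, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. Signal Model

As in [3], the $K\times N$ data matrix $\mathbf X$ has independent zero mean circular complex Gaussian columns with covariance
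$$
\mathbf\Sigma=\sigma^2\mathbf I+\sum_{i=1}^{P}\gamma_i\mathbf h_i\mathbf h_i^\dagger ,\qquad \mathrm{SNR}_i=\gamma_i\|\mathbf h_i\|^2/\sigma^2 .
$$
The noise power $\sigma^2>0$, the powers $\gamma_i\ge0$ and the channels $\mathbf h_i$ are unknown. Under $\mathcal H_0$ we have $\mathbf\Sigma=\sigma^2\mathbf I$. Throughout, $N\ge K\ge3$ and $P\geq1$.

Let $\sigma_1\ge\dots\ge\sigma_K$ be the eigenvalues of $\mathbf\Sigma$. Denote by $\mathcal A_P$ the set of non-spherical covariance matrices generated by at most $P$ users. For $P\le K-1$ it is described by $\sigma_1>\sigma_{P+1}=\dots=\sigma_K$. For $P\ge K-1$ it contains every non-spherical covariance matrix.

### B. Test Statistics

With $\mathbf R=\mathbf X\mathbf X^\dagger$, the two statistics are
$$
T_{\rm ST}=\frac{\det\mathbf R}{(\operatorname{tr}\mathbf R/K)^K},\qquad T_{\rm J}=\frac{\operatorname{tr}\mathbf R^2}{(\operatorname{tr}\mathbf R)^2}.
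$$
The ST detector declares a signal when $T_{\rm ST}<\zeta$, and John's detector does so when $T_{\rm J}$ is large. Both thresholds are set to give false alarm probability $P_{\rm fa}=\alpha\in(0,1)$, so that $0<\zeta<1$.

A general detector $\phi(\mathbf X)\in[0,1]$ has detection probability $P_{\rm d}^\phi(\mathbf\Sigma)=\mathbb E_{\mathbf\Sigma}\phi$ and miss probability $P_{\rm m}^\phi=1-P_{\rm d}^\phi$. We call $\phi$ *at least as good as ST on* a set $\mathcal A$ if $P_{\rm fa}^\phi\le\alpha$ for every $\sigma^2$ and $P_{\rm d}^\phi\ge P_{\rm d}^{\rm ST}$ on $\mathcal A$. The ST detector is *admissible on* $\mathcal A$ if no such $\phi$ makes any of these inequalities strict. A detector is *invariant* if it depends only on the eigenvalues of $\mathbf R/\operatorname{tr}\mathbf R$. Such a detector is unaffected by noise uncertainty.

Let $V$ be the space of traceless Hermitian $K\times K$ matrices, with $\langle\mathbf B,\mathbf Z\rangle=\operatorname{tr}\mathbf{BZ}$ and dimension $d=K^2-1$. Define two elements of $V$ by
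$$
\mathbf Z=\frac{K\mathbf R}{\operatorname{tr}\mathbf R}-\mathbf I,\qquad \mathbf B=\mathbf I-\frac{K\mathbf\Sigma^{-1}}{\operatorname{tr}\mathbf\Sigma^{-1}} .
$$
Then $T_{\rm ST}=\det(\mathbf I+\mathbf Z)$, $T_{\rm J}=1/K+\|\mathbf Z\|^2/K^2$ and $\|\mathbf B\|\le K$. Integrating the trace out of the Wishart density shows that the null density of $\mathbf Z$ is proportional to $\det(\mathbf I+\mathbf Z)^{N-K}$ on $\mathbf I+\mathbf Z\succ0$. It also gives the likelihood ratio of $\mathbf Z$ as
$$
\det(\mathbf I-\mathbf B)^N\bigl(1-\langle\mathbf B,\mathbf Z\rangle/K\bigr)^{-KN}. \tag{1}
$$
For a Haar unitary $\mathbf U$ we will use the standard identities
$$
\mathbb E\langle\mathbf U^\dagger\mathbf B\mathbf U,\mathbf Z\rangle=0,\qquad \mathbb E\langle\mathbf U^\dagger\mathbf B\mathbf U,\mathbf Z\rangle^2=\|\mathbf B\|^2\|\mathbf Z\|^2/d. \tag{2}
$$

## III. Performance Analysis

### A. Admissibility

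The main result involves only the two smallest population eigenvalues.

**Proposition 1.** *Let $N\ge K\ge3$ and $0<\alpha<1$. Let $\mathcal A$ be any nonempty set of non-spherical covariance matrices with*
$$
\kappa:=\sup_{\mathbf\Sigma\in\mathcal A}\ \sigma_{K-1}/\sigma_K<\infty .
$$
*Then there are a nonrandomized invariant detector $\phi$ with $P_{\rm fa}^\phi=\alpha$ and a constant $c>0$, both depending only on $K,N,\alpha,\kappa$, such that*
$$
P_{\rm m}^\phi(\mathbf\Sigma)\le\bigl(1-c\|\mathbf B\|^2\bigr)P_{\rm m}^{\rm ST}(\mathbf\Sigma)\qquad\text{for all }\mathbf\Sigma\in\mathcal A .
$$

The proof is given in Appendix A. If the users are numbered in order of decreasing SNR, Weyl's inequality gives
$$
\sigma_{K-1}/\sigma_K\le1+\sum_{i\ge K-1}\mathrm{SNR}_i .
$$
Hence any finite bound on the total SNR makes the ST detector inadmissible, however many users there are. The $K-2$ strongest users may even be exempt from the bound. Without a bound on the SNRs we have the following.

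**Proposition 2.** *For $N\ge K\ge3$ and $0<\alpha<1$, the ST detector is admissible on $\mathcal A_P$ if and only if $P\ge K-1$.*

The "only if" part is Proposition 1 with $\kappa=1$. The "if" part is the argument of Kiefer and Schwartz [9], whose complex version is included in Appendix B. In sensing terms, its prior is carried by $K-1$ orthogonal users of equal and unbounded power. Proposition 1 shows that neither the number of these users nor their unbounded power can be dispensed with.

### B. Comparison with John's Detector

Let $q$ be the upper $\alpha$ quantile of the Chi-square distribution with $K^2-1$ degrees of freedom.

**Proposition 3.** *For fixed $K\ge3$, $\alpha\in(0,1)$ and non-spherical $\mathbf\Sigma$,*
$$
\lim_{N\to\infty}\frac{P_{\rm m}^{\rm ST}(\mathbf\Sigma)}{P_{\rm m}^{\rm J}(\mathbf\Sigma)}=e^{qS/3},\qquad S=\frac{\operatorname{tr}\mathbf B^3}{\operatorname{tr}\mathbf B^2}. \tag{3}
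$$

Thus the ST detector eventually wins when the eigenvalues of $\mathbf\Sigma^{-1}$ are positively skewed, and loses when they are negatively skewed. With fewer than $K/2$ users the skewness is always negative, and a single sample size suffices for all alternatives.

**Proposition 4.** *Fix $K\ge3$ and $\alpha\in(0,1)$.*

1. *If $P<K/2$, there is $N_0(K,\alpha)$ such that $P_{\rm d}^{\rm J}>P_{\rm d}^{\rm ST}$ on the whole of $\mathcal A_P$ whenever $N\ge N_0$.*
2. *If $P>K/2$, or if $P=K/2$ and $\alpha\le1/2$, there is $\mathbf\Sigma\in\mathcal A_P$ at which $P_{\rm d}^{\rm ST}>P_{\rm d}^{\rm J}$ for all large $N$.*

Propositions 3 and 4 are proved in Appendix D, using the expansions of Appendix C.

### C. A Note on the Size of the Gain

Let $G_N(P)$ be the supremum of $P_{\rm d}^\phi(\mathbf\Sigma)-P_{\rm d}^{\rm ST}(\mathbf\Sigma)$ over all $\mathbf\Sigma\in\mathcal A_P$ and all invariant detectors $\phi$ that are at least as good as ST on $\mathcal A_P$. It is the most that can be gained somewhere without losing anywhere.

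**Proposition 5.** *For fixed $K\ge3$ and $\alpha\in(0,1)$, as $N\to\infty$,*
$$
\begin{aligned}
&G_N(P)\asymp N^{-1/2} &&\text{if } P\le K/2,\\
&0<G_N(P)=o(N^{-1/2}) &&\text{if } K/2<P\le K-2,\\
&G_N(P)=0 &&\text{if } P\ge K-1 .
\end{aligned}
$$

Here $\asymp$ means that the ratio stays between two positive constants. The proof is given in Appendix E.

## IV. Numerical Results

The numbers below are evaluations of (3), not simulations. For $P\le K-1$ orthogonal users with a common SNR,
$$
S=\frac{(K-2P)\,\mathrm{SNR}}{K+(K-P)\,\mathrm{SNR}}. \tag{4}
$$
For $K=8$, $\alpha=10^{-2}$ (so $q\approx92.0$) and $-10$ dB per user, this gives:

| $P$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\lim P_{\rm m}^{\rm ST}/P_{\rm m}^{\rm J}$ | 8.3 | 4.2 | 2.1 | 1 | 0.48 | 0.22 | 0.10 |

The miss probabilities can therefore differ by a sizable factor, although the two detectors have the same Pitman efficiency [8].

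Two scenarios with $K=4$ and $P=3$ were simulated in [11]. For the spectrum $(1.6225,1.2217,1.1213,1)$ John's detector was better, and we find $S\approx0.077$. For $(4.0417,2.2375,1.56,1)$ the ST detector was better, and $S\approx-0.18$. Table I of [3], where the ordering changes with the SNR, has $K=4$ and $P=2$. This is the borderline case of Proposition 4.

## V. Conclusion and Future Work

With three or more sensors, the spherical test can be uniformly improved unless $K-1$ arbitrarily strong primary users are possible. In large samples, an invariant improvement of order $N^{-1/2}$ exists exactly when there are at most $K/2$ users. With fewer than $K/2$ users, John's detector achieves it.

The detector of Proposition 1 comes from an approximation argument and is not in closed form, and the constants $c$ and $N_0$ are not explicit. Finding a simple dominating statistic for $K/2<P\le K-2$, and the exact order of its gain, remains open.

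## Appendix A: Inadmissibility of the ST Detector

We prove Proposition 1. Put $M=KN$. Constants in this appendix depend only on $K,N,\alpha,\kappa$.

*Step 1: the averaged likelihood ratio.* For $\mathbf\Sigma\in\mathcal A$, the matrix $\mathbf I-\mathbf B$ has trace $K$. Its largest eigenvalue is at least $1$, so its second largest is at least $1/\kappa$. Hence $\mathbf B$ is a nonzero element of the compact set
$$
\mathcal B=\{\mathbf B\in V:\ 0\preceq\mathbf I-\mathbf B\preceq(K-1/\kappa)\mathbf I\}.
$$
For $\mathbf B\in\mathcal B$, let $w_1,\dots,w_K$ be the diagonal entries of $\mathbf U^\dagger(\mathbf I-\mathbf B)\mathbf U$. Then
$$
w_i\ge0,\qquad \sum_i w_i=K,\qquad |w_i-1|\le\|\mathbf B\|,\qquad \sum_{i\ne3}w_i\ge1/\kappa. \tag{5}
$$
On $\mathcal X=\{x\in\mathbb C^K:\sum x_i=K,\ \operatorname{Re}x_i>0\}$ define
$$
F_{\mathbf B}(x)=\mathbb E(1+\xi)^{-M},\qquad 1+\xi=\frac1K\sum_i x_iw_i .
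$$
This function is holomorphic and symmetric in $x$. By (1), an invariant detector satisfies
$$
P_{\rm d}^\phi=\det(\mathbf I-\mathbf B)^N\,\mathbb E_0[\phi\,F_{\mathbf B}(x)], \tag{6}
$$
where $x$ lists the eigenvalues of $\mathbf I+\mathbf Z$ and $\mathbb E_0$ is the null expectation.

Since $\mathbb E\xi=0$, Taylor's formula gives, for $\mathbf B\ne0$,
$$
f_{\mathbf B}(x):=\frac{F_{\mathbf B}(x)-1}{\|\mathbf B\|^2}=M(M+1)\,\mathbb E\left[\frac{\xi^2}{\|\mathbf B\|^2}\int_0^1\frac{(1-t)\,dt}{(1+t\xi)^{M+2}}\right]. \tag{7}
$$
By (5), these functions are bounded and equicontinuous on compact subsets of $\mathcal X$, uniformly in $\mathbf B\in\mathcal B\setminus\{0\}$.

*Step 2: a complex point of the decision boundary.* For $0<s\le1$ define $x(s)$ by
$$
x_{1,2}=\frac{3-s}{2}\pm\sqrt{D(s)},\qquad x_3=s,\qquad x_i=1\ \ (i>3),\qquad D(s)=\frac{(3-s)^2}{4}-\frac\zeta s .
$$
Then $x(s)\in\mathcal X$ and $\prod x_i(s)=\zeta$. For $s$ near $1$ we have $D(s)>0$, and $x(s)$ is a real point of the decision boundary. As $x(1)\ne(1,\dots,1)$, equations (2) and (7) give a constant $c_0>0$ with
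$$
f_{\mathbf B}(x(1))\ge c_0\qquad\text{for all }\mathbf B\in\mathcal B\setminus\{0\}. \tag{8}
$$

The value $F_{\mathbf B}(x(s))$ is always real, because conjugation fixes or interchanges $x_1$ and $x_2$. We claim that for some $s_0\in(0,1)$,
$$
f_{\mathbf B}(x(s_0))\le0\qquad\text{for all }\mathbf B\in\mathcal B\setminus\{0\}. \tag{9}
$$
For small $s$ write $D(s)=-y^2$, so that $y\to\infty$ as $s\to0$. Then $\xi=u+\mathrm iyv$, where $v=(w_1-w_2)/K$ and $u$ is the value of $\xi$ at $\operatorname{Re}x(s)$. All coordinates of $\operatorname{Re}x(s)$ except the third lie in $[1,3/2]$. The last inequality of (5) therefore gives
$$
\frac1{K\kappa}\le1+u\le\frac32 .
$$
This is the only place where $\kappa<\infty$ is needed. It follows that, with positive constants independent of $s$ and $\mathbf B$,
$$
\begin{aligned}
|F_{\mathbf B}(x(s))|&\le\mathbb E\bigl((1+u)^2+y^2v^2\bigr)^{-M/2}\\
&\le\mathbb E(1+u)^{-M}-c_1\mathbb E\min(1,y^2v^2)\\
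&\le1+C\|\mathbf B\|^2-c_2\min(1,y^2\|\mathbf B\|^2).
\end{aligned}
$$
In the last line, the first term is bounded by (7). The second uses $|v|\le\|\mathbf B\|$ and $\mathbb Ev^2=2\|\mathbf B\|^2/(K^2d)$. The bound is at most $1$ when $\|\mathbf B\|^2\le c_2/C$ and $y^2\ge C/c_2$.

On the compact part of $\mathcal B$ where $\|\mathbf B\|^2\ge c_2/C$, use instead
$$
|F_{\mathbf B}(x(s))|\le\mathbb E\bigl((K\kappa)^{-2}+y^2v^2\bigr)^{-M/2}.
$$
Here $v$ is a nonzero real-analytic function on the connected unitary group, so $v\ne0$ almost surely. The right side is continuous in $\mathbf B$ and decreases to $0$ as $y\to\infty$. By Dini's theorem it does so uniformly. This proves (9).

*Step 3: return to real points.* We use the duality argument familiar from Runge's theorem. Since $f_{\mathbf B}(x(s))$ is even in $\sqrt{D(s)}$, it is holomorphic in $s$ on a fixed complex neighborhood $\Omega$ of $[s_0,1]$. For $\Omega$ small enough it is bounded there, uniformly in $\mathbf B$. Let $\Gamma$ be the boundary of a closed rectangle in $\Omega$ whose interior contains $[s_0,1]$. Let $J\subset[s_0,1]$ be an open interval on which $D>0$.

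The function $1/(z-s_0)$ lies in the closed span of $\{1/(z-s):s\in J\}$ in $C(\Gamma)$. Indeed, the Cauchy transform of any measure annihilating this family vanishes on $J$. It therefore vanishes throughout the interior of $\Gamma$, and the Hahn–Banach theorem applies.

By Cauchy's formula, for each $\eta>0$ there are finitely many $s_j\in J$ and numbers $a_j$ such that
$$
\Bigl|f(s_0)-\sum_j a_jf(s_j)\Bigr|\le\eta\sup_\Gamma|f|
$$
for all $f$ holomorphic on $\Omega$. For functions that are real on the real axis, we may replace the $a_j$ by their real parts. Taking $f=1$ shows that we may also arrange $\sum a_j=1$, at the cost of doubling $\eta$.

Take $\eta$ small and combine this with (8) and (9). We obtain finitely many real points $x^{(j)}$ of the decision boundary, namely $x(1)$ and the $x(s_j)$, and real weights $\mu_j$ with
$$
\sum_j\mu_j=0,\qquad \sum_j\mu_jf_{\mathbf B}(x^{(j)})\ge c_0/2\quad\text{for all }\mathbf B\in\mathcal B\setminus\{0\}. \tag{10}
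$$
Merge points that agree up to a permutation, and discard zero weights.

*Step 4: the detector.* Choose disjoint permutation-symmetric neighborhoods of the $x^{(j)}$ on which every $f_{\mathbf B}$ is within $c_0/(4\sum_i|\mu_i|)$ of its value at $x^{(j)}$. The statistic $T_{\rm ST}$ decreases strictly along rays from $(1,\dots,1)$. Each neighborhood therefore meets both sides of the boundary in sets of positive null probability.

The null law has no atoms. For small $\theta>0$ we can thus choose a symmetric set $E_j$ of null probability $\theta|\mu_j|$ in the $j$-th neighborhood. Take it inside $\{T_{\rm ST}>\zeta\}$ if $\mu_j>0$, and inside $\{T_{\rm ST}<\zeta\}$ if $\mu_j<0$.

Let $\phi$ reverse the ST decision on the sets $E_j$. By (6) and (10), the false alarm probability is unchanged and
$$
P_{\rm d}^\phi-P_{\rm d}^{\rm ST}\ge\tfrac14\theta c_0\|\mathbf B\|^2\det(\mathbf I-\mathbf B)^N .
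$$
Finally, $x_i\ge\zeta K^{1-K}$ on $\{T_{\rm ST}\ge\zeta\}$, so $F_{\mathbf B}$ is uniformly bounded there. Hence $P_{\rm m}^{\rm ST}\le C\det(\mathbf I-\mathbf B)^N$, and the proposition follows. ∎

## Appendix B: Admissibility for $P\ge K-1$

We follow [9]. For $\boldsymbol\eta\in\mathbb C^K\setminus\{0\}$, the matrix $(\mathbf I+\boldsymbol\eta\boldsymbol\eta^\dagger)^{-1}$ belongs to $\mathcal A_{K-1}$. Weight these alternatives by $(1+\|\boldsymbol\eta\|^2)^{-N}d\boldsymbol\eta$. Weight the noise powers $\sigma^2=1/(1+t)$, $t>0$, by the finite measure $t^{K-1}(1+t)^{-KN}dt$. The resulting mixtures of the densities of $\mathbf X$ are
$$
m_1\propto\frac{e^{-\operatorname{tr}\mathbf R}}{\det\mathbf R},\qquad m_0\propto\frac{e^{-\operatorname{tr}\mathbf R}}{(\operatorname{tr}\mathbf R)^K}.
$$
Scale the weights so that $m_0/m_1=T_{\rm ST}/\zeta$.

The integrated error $\int[\phi m_0+(1-\phi)m_1]\,d\mathbf X$ is minimized by the ST detector. The minimum is at most $\int m_0<\infty$, so the minimizer is unique almost everywhere. A detector that is at least as good as ST on $\mathcal A_P$ also attains the minimum, and hence equals the ST detector almost everywhere. ∎

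## Appendix C: Large-Sample Expansions

From here on $K$ and $\alpha$ are fixed and $N$ is large. Constants depend only on $K$ and $\alpha$ unless indicated otherwise. Put
$$
\epsilon=N^{-1/2},\qquad \mathbf Y=\sqrt N\,\mathbf Z=s\omega,\qquad \mathbf A=\sqrt N\,\mathbf B=a\hat{\mathbf A},
$$
where $\omega$ and $\hat{\mathbf A}$ lie on the unit sphere of $V$. Note that $a\epsilon\le K$. Write $d\omega$ for the uniform probability measure on the sphere, and set
$$
p_j(\omega)=\operatorname{tr}\omega^j,\qquad \bar p_4=p_4-\int p_4\,d\omega,\qquad \nu=\int p_3^2\,d\omega>0 .
$$

### A. Two Spherical Harmonics

The unitarily invariant polynomials on $V$ are generated by $\operatorname{tr}\mathbf Y^j$, $j\ge2$, and the Laplacian preserves invariance. Hence $p_3$ and $\bar p_4$ are spherical harmonics of degrees $3$ and $4$.

The spherical gradient of $p_3$ is $3(\omega^2-\mathbf I/K-p_3\omega)$, with squared norm $9(p_4-1/K-p_3^2)$. For a harmonic of degree $3$ this squared norm integrates to $3(d+1)\nu$. Therefore $\int p_4\,d\omega=1/K+(d+4)\nu/3$. Call $\omega$ *balanced* if $\omega^2=\mathbf I/K$. At a balanced point,
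$$
p_3=0,\qquad \nabla p_3=0,\qquad \bar p_4=-(d+4)\nu/3. \tag{11}
$$

For $P\le K-1$, the directions $\hat{\mathbf A}$ arising from $\mathcal A_P$ form the compact set $\mathcal D_P$ of unit elements whose $K-P$ smallest eigenvalues coincide. Each direction occurs with every sufficiently small $\|\mathbf B\|$.

Write $\omega\in\mathcal D_P$ as $\mathbf C-m_1\mathbf I$, where $\mathbf C\succeq0$ has rank at most $P$ and $m_j=\operatorname{tr}\mathbf C^j/K$. The Cauchy–Schwarz inequality gives $m_1m_3\ge m_2^2$ and $m_2\ge(K/P)m_1^2$. The first of these yields
$$
p_3(\omega)/K=m_3-3m_1m_2+2m_1^3\ge(m_2-m_1^2)(m_2-2m_1^2)/m_1 .
$$
Consequently:

- If $P<K/2$, then $p_3$ has a positive minimum on $\mathcal D_P$.
- If $P=K/2$, then $p_3\ge0$ on $\mathcal D_P$, with equality only at balanced points.
- If $P>K/2$, then $p_3$ takes both signs on $\mathcal D_P$, as multiples of projections of rank $1$ and of rank $P$ show.

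### B. The Decision Boundaries

Under $\mathcal H_0$, $\mathbf Y$ tends in law to a standard Gaussian vector in $V$. For bounded $s$, the null density of $(s,\omega)$ is
$$
g(s,\omega)=C_Ns^{d-1}e^{-s^2/2}\bigl(1+\epsilon s^3p_3/3+O(\epsilon^2)\bigr),
$$
where $C_N$ has a positive limit. John's detector accepts $\mathcal H_0$ when $s\le r$, where $r\to\sqrt q$. Put $g_0=C_Nr^{d-1}e^{-r^2/2}$.

Suppose that a region $s\le r+\chi(\omega)$, with $\chi=O(\epsilon)$, also has null probability $1-\alpha$. Expanding $g$ about $s=r$ gives
$$
\int\Bigl[\chi+\frac{\epsilon r^3}{3}p_3\chi+\frac{d-1-r^2}{2r}\chi^2\Bigr]d\omega=O(\epsilon^3). \tag{12}
$$

The function $-2N\log T_{\rm ST}$ increases in $s$, and for bounded $s$ it equals
$$
s^2-\tfrac23\epsilon s^3p_3+\tfrac12\epsilon^2s^4p_4+O(\epsilon^3).
$$
With $\tau^2=-2N\log\zeta\to q$, the ST detector therefore accepts when $s\le r+\delta(\omega)$, where
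$$
r+\delta=\tau+\tfrac13\epsilon\tau^2p_3+\epsilon^2\tau^3\bigl(\tfrac5{18}p_3^2-\tfrac14p_4\bigr)+O(\epsilon^3).
$$
The two acceptance regions have equal null probability, so $\delta$ vanishes somewhere and hence $\delta=O(\epsilon)$. Equation (12) then gives $\tau-r=O(\epsilon^2)$, and a second use of (12) determines the constant term:
$$
\delta=\frac{\epsilon r^2}{3}p_3+\epsilon^2r^3\Bigl[\frac5{18}p_3^2-\frac14\bar p_4-\frac{(d+4+r^2)\nu}{18}\Bigr]+O(\epsilon^3). \tag{13}
$$

For a fixed $L\ge0$, let $\phi_L$ be the invariant detector that accepts when $s\le r+\delta_L(\omega)$. Here $\delta_L$ is $L\epsilon^2\bar p_4$ plus the constant that makes $P_{\rm fa}=\alpha$. By (12),
$$
\delta_L=L\epsilon^2\bar p_4+O_L(\epsilon^3). \tag{14}
$$
The choice $L=0$ gives John's detector.

### C. The Miss Probability

Put $k(z)=(1-z/(KN))^{-KN}$ and $t=\langle\mathbf A,\omega\rangle$. By (1), moving the boundary from $r$ to $r+\chi$ increases the miss probability by $\det(\mathbf I-\mathbf B)^N\Delta[\chi]$, where
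$$
\Delta[\chi]=\int\!\!\int_0^{\chi(\omega)}k\bigl((r+v)t\bigr)\,g(r+v,\omega)\,dv\,d\omega .
$$
For $z=O(1/\epsilon)$ we have $k^{(j)}(z)\asymp e^z$ for $0\le j\le4$, and $k'(z)/k(z)=1+O(\epsilon)$.

Let $W=\int k(rt)\,d\omega$, which is at least $1$ by Jensen's inequality. Let $\pi$ be the probability measure $k(rt)\,d\omega/W$. For $\chi=O(\epsilon)$ we have $vt=O(1)$ in the integral, and so, uniformly in $\mathbf\Sigma$,
$$
\frac{\Delta[\chi]}{g_0W}=\mathbb E_\pi\Bigl[\int_0^{\chi}e^{vt}dv+O(\epsilon|\chi|)\Bigr]. \tag{15}
$$

The Funk–Hecke and Rodrigues formulae [16] state that, for a spherical harmonic $h$ of degree $\ell$ and a smooth function $f$,
$$
\int h(\omega)f(\langle\hat{\mathbf A},\omega\rangle)\,d\omega=c_{d,\ell}\,h(\hat{\mathbf A})\int_{-1}^1f^{(\ell)}(z)(1-z^2)^{\ell+(d-3)/2}dz, \tag{16}
$$
with $c_{d,\ell}>0$. For fixed $n\geq0$, the integral $\int_{-1}^1e^{raz}(1-z^2)^ndz$ is of exact order $e^{ra}(1+a)^{-n-1}$. With $b=\min(a,1)$, it follows that
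$$
\mathbb E_\pi p_3=\beta_3\,p_3(\hat{\mathbf A}),\qquad \mathbb E_\pi\bar p_4=\beta_4\,\bar p_4(\hat{\mathbf A}),\qquad \beta_\ell\asymp b^\ell. \tag{17}
$$
For $a\ge1$ the same estimate gives
$$
W\asymp e^{ra}a^{-(d-1)/2},\qquad \mathbb E_\pi\|\omega-\hat{\mathbf A}\|^{2j}=O(a^{-j}),\quad j=1,2. \tag{18}
$$

**Lemma 1.** *There are $c,C>0$, independent of $L$, such that for $N\ge N_1(K,\alpha,L)$ and every non-spherical $\mathbf\Sigma$,*
$$
\frac{P_{\rm d}^{\phi_L}-P_{\rm d}^{\rm ST}}{g_0W\det(\mathbf I-\mathbf B)^N}\ge\frac{\epsilon r^2}{3}\beta_3p_3(\hat{\mathbf A})-L\epsilon^2\beta_4\bar p_4(\hat{\mathbf A})+\epsilon^2(cb^2-Cb^3). \tag{19}
$$

*Proof.* The left side equals $(\Delta[\delta]-\Delta[\delta_L])/(g_0W)$.

First let $a\ge1$. The integral $\int_0^\delta e^{vt}dv$ is at least $\delta$ when $t\ge0$, and at least $\delta-C|t|\epsilon^2$ when $t<0$. Moreover, $\mathbb E_\pi[|t|;\,t<0]=O(1)$, because $|t|e^{rt}$ is bounded for $t<0$. So (15) gives
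$$
\frac{\Delta[\delta]}{g_0W}\ge\mathbb E_\pi\delta-C\epsilon^2,\qquad \frac{\Delta[\delta_L]}{g_0W}=\mathbb E_\pi\delta_L+O_L(\epsilon^3).
$$
Now (13), (14) and (17) yield (19) with $b=1$, once $C$ is large enough.

Next let $a\le1$, so that $W\asymp1$. Write $k(z)=1+z+k''(0)z^2/2+k_3(z)$, and let $\chi$ be $\delta$ or $\delta_L$. The constant term contributes nothing to $\Delta[\chi]$, since the false alarm probabilities agree. By invariance and (2), the linear term contributes nothing either, and the quadratic term contributes
$$
\frac{k''(0)a^2}{2d}\int\!\!\int_0^\chi\bigl((r+v)^2-r^2\bigr)g\,dv\,d\omega\asymp a^2\int\chi^2d\omega .
$$
This is of exact order $a^2\epsilon^2$ for $\delta$, and is $O_L(a^2\epsilon^4)$ for $\delta_L$.

The term $k_3$ contributes
$$
g_0\int\chi\,k_3(rt)\,d\omega+O\bigl(\epsilon a^3\sup|\chi|\bigr).
$$
Here $k_3(rt)=O(a^3)$. By (16), $k_3$ may be replaced by $k$ when it is integrated against $p_3$ or $\bar p_4$. Equations (13), (14) and (17) again give (19). ∎

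## Appendix D: Comparison with John's Detector

*Proof of Proposition 3.* Here $\hat{\mathbf A}$ is fixed and $a=\|\mathbf B\|/\epsilon\to\infty$. By (18), $\pi$ concentrates at $\hat{\mathbf A}$. By (13), $a\delta\to q\|\mathbf B\|p_3/3$ uniformly. Since $\|\mathbf B\|p_3(\hat{\mathbf A})=S$, equation (15) gives
$$
\frac{a\,\Delta[\delta]}{g_0W}\to\int_0^{qS/3}e^udu=e^{qS/3}-1 .
$$

On the other hand,
$$
\frac{P_{\rm m}^{\rm J}}{\det(\mathbf I-\mathbf B)^N}=\int\!\!\int_0^rk(st)\,g(s,\omega)\,ds\,d\omega .
$$
The directions with $t<a/2$ contribute $O(e^{ra/2})=o(W/a)$. For the other directions, substitute $s=r-u/a$. The ratio $k(st)g(s,\omega)/(k(rt)g_0)$ is at most $Ce^{-u/4}$, and it tends to $e^{-u}$ as $N\to\infty$ and $\omega\to\hat{\mathbf A}$. The double integral is thus asymptotic to $g_0W/a$. Dividing the two estimates proves (3). ∎

*Proof of Proposition 4.* If $P<K/2$, take $L=0$ in (19). The right side is at least $c'\epsilon b^3-C\epsilon^2b^3$ throughout $\mathcal A_P$, with $c'>0$. This is positive for all large $N$.

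If $P>K/2$, apply (3) and (4) to $\min(P,K-1)$ orthogonal users of equal power.

If $P=K/2$, fix $K/2$ orthogonal users of equal power. Then $\hat{\mathbf A}$ is balanced and $a\asymp1/\epsilon$, with constants now depending on $\mathbf\Sigma$. By (11) and (13),
$$
|\delta|\le C\bigl(\epsilon\|\omega-\hat{\mathbf A}\|^2+\epsilon^2\bigr).
$$
So (18) gives $\mathbb E_\pi|\delta|=O(\epsilon^2)$ and $\mathbb E_\pi\delta^2=O(\epsilon^4)$.

As $\int_0^\delta e^{vt}dv=\delta+O(\delta^2/\epsilon)$, the right side of (15) is $\mathbb E_\pi\delta+O(\epsilon^3)$. By (17), $\mathbb E_\pi p_3=0$ exactly. Therefore (11) and (13) yield
$$
\frac{\Delta[\delta]}{g_0W\epsilon^2}\to\frac{q^{3/2}\nu}{36}\,(d+4-2q).
$$
A median lies within one standard deviation of the mean, so $\alpha\le1/2$ implies $q\ge d-\sqrt{2d}$. Since $K$ is even, $d\ge15$, and then $d-\sqrt{2d}>(d+4)/2$. The limit is negative, so the ST detector eventually has the smaller miss probability. ∎

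## Appendix E: The Largest Uniform Gain

We prove Proposition 5. Propositions 1 and 2 show that $G_N(P)$ is positive for $P\le K-2$ and zero otherwise. Three estimates remain.

*Lower bound for $P\le K/2$.* We first find $L$ such that $\phi_L$ is at least as good as ST for all large $N$. For $P<K/2$ take $L=0$.

For $P=K/2$, equations (11) and (17) give $-\beta_4\bar p_4\ge c'b^4$ on a neighborhood of the balanced points. Choose $L$ so that $cb^2-Cb^3+Lc'b^4>0$ for all $b>0$. Since $p_3\geq0$ on $\mathcal D_P$, the right side of (19) is positive for directions of $\mathcal D_P$ in that neighborhood. On the rest of $\mathcal D_P$, $p_3$ has a positive lower bound, and the first term of (19) dominates for large $N$.

In both cases, evaluate (19) at a single-user direction with $a=1$. There $\det(\mathbf I-\mathbf B)^N\to e^{-1/2}$, and so $G_N(P)\ge c''\epsilon$.

*Upper bound for every $P$.* Let $\phi$ be invariant and at least as good as ST on $\mathcal A_P$. At fixed $N$, let $\mathbf B\to0$ in (1) and use (2). The term of order zero shows that $P_{\rm fa}^\phi=\alpha$. The term of order two then shows that $\mathbb E_0[(\phi-\phi_{\rm ST})s^2]\ge0$.

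Define
$$
Q(\phi)=\mathbb E_0\bigl[(\phi_{\rm J}-\phi)(s^2-r^2)\bigr]=\mathbb E_0\bigl[|\phi_{\rm J}-\phi|\,|s^2-r^2|\bigr].
$$
With $\psi_*=qp_3/3$, the preceding inequality and (13) give
$$
Q(\phi)\le Q(\phi_{\rm ST})=\epsilon^2g_0r\bigl(\|\psi_*\|_2^2+o(1)\bigr). \tag{20}
$$
In particular, the null integral of $|\phi_{\rm J}-\phi|$ outside the shell $|s-r|\le\sqrt\epsilon$ is $O(\epsilon^{3/2})$.

Inside the shell, put
$$
\psi_N^\pm(\omega)=\frac1\epsilon\int_0^{\sqrt\epsilon}|\phi_{\rm J}-\phi|\bigl((r\pm v)\omega\bigr)\,dv .
$$
Any function $0\le f\le1$ on the positive half-line satisfies $\int2vf\,dv\ge(\int f\,dv)^2$. Since $g=g_0(1+o(1))$ in the shell, (20) implies
$$
\|\psi_N^+\|_2^2+\|\psi_N^-\|_2^2\le\|\psi_*\|_2^2+o(1), \tag{21}
$$
uniformly in $\phi$. It follows that $\mathbb E_0|\phi-\phi_{\rm ST}|=O(\epsilon)$.

Outside the ball $s\le r+\sqrt\epsilon$ we have $\phi_{\rm ST}=1$, so that region contributes no gain. The inequality $\log x\le x-1-(x-1)^2/(2K^2)$ on $(0,K]$ gives $\det(\mathbf I-\mathbf B)^N\le e^{-a^2/(2K^2)}$. Bounding (1) on the ball, we obtain
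$$
P_{\rm d}^\phi-P_{\rm d}^{\rm ST}\le C\epsilon\,e^{Ca-a^2/(2K^2)}. \tag{22}
$$
Hence $G_N(P)=O(\epsilon)$.

*Upper bound for $K/2<P\le K-2$.* Suppose that, along a subsequence, such detectors gain at least $c\epsilon$ at alternatives $\mathbf A_N$. By (22), the $\mathbf A_N$ are bounded. Pass to a further subsequence along which $\mathbf A_N$ converges and $\psi_N^+-\psi_N^-$ converges weakly in $L^2(d\omega)$ to some $\psi$. This limit is unitarily invariant. It has mean zero because $P_{\rm fa}^\phi=\alpha$, and (21) gives $\|\psi\|_2\le\|\psi_*\|_2$.

Along any sequence of alternatives tending to a point $\mathbf A$, the likelihood ratio tends to $e^{\langle\mathbf A,\mathbf Y\rangle-\|\mathbf A\|^2/2}$ uniformly on the ball. Write $\phi-\phi_{\rm ST}=(\phi_{\rm J}-\phi_{\rm ST})-(\phi_{\rm J}-\phi)$ and again discard the exterior of the ball. This gives
$$
\limsup\frac{P_{\rm d}^\phi-P_{\rm d}^{\rm ST}}{\epsilon g_0}\le e^{-\|\mathbf A\|^2/2}\,u(\mathbf A),\qquad u(\mathbf A)=\int(\psi_*-\psi)\,e^{\sqrt q\langle\mathbf A,\omega\rangle}d\omega. \tag{23}
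$$
The left side is nonnegative, so $u\ge0$ on every ray with direction in $\mathcal D_P$.

The function $\psi_*-\psi$ is invariant and has mean zero. By (2), the Taylor terms of $u$ of degrees $0$, $1$ and $2$ therefore vanish. The cubic term is invariant and so equals $\gamma\operatorname{tr}\mathbf A^3$ for some $\gamma$. Integrating it against $p_3(\hat{\mathbf A})$ and using (16) shows that $\gamma$ is a positive multiple of $\int(\psi_*-\psi)\psi_*\,d\omega$.

Because $p_3$ takes both signs on $\mathcal D_P$, we must have $\gamma=0$. Consequently,
$$
\|\psi-\psi_*\|_2^2=\|\psi\|_2^2-\|\psi_*\|_2^2\le0 .
$$
Thus $u\equiv0$, and (23) applied to $\mathbf A_N$ contradicts the assumed gain. Hence $G_N(P)=o(\epsilon)$. ∎
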